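\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\fish}{J_{\rm st}}
\newcommand{\rate}{{\mathcal J}}
\newcommand{\loc}{{\mathcal L}}

\title{Finite Fisher information rate and a dependent Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson proved that, under Ibragimov's strong mixing condition with $2+\delta$
moments, normalised sums converge in Fisher information once a normal variable
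of fixed variance is added. We consider stationary sequences with a finite
rate of Fisher information about a common shift, a class which contains his
perturbed sequences. For these we show that, under the same moment and mixing
condition, the added variance can be as small as $n^{-1-2/\delta}$, and that
this exponent is optimal. Under finite variance and Ibragimov's maximal
correlation condition, a finite information rate gives convergence with no
perturbation at all. A $1$-dependent example shows that it is not enough to
assume instead that the normalised sums have bounded Fisher information.
\end{abstract}

\section{Introduction and notation}

Among random variables of a given variance, the Gaussian has the least Fisher
information. If normalised sums approach this minimum, then they converge in
relative entropy and their densities converge uniformly. For IID summands with
finite variance, Johnson and Barron \cite{JB} proved that the minimum is
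approached exactly when some partial sum has finite Fisher information. Bobkov,
Chistyakov and G\"otze \cite{BCG} gave asymptotic expansions, and showed that
in the IID case this convergence is equivalent to convergence of the densities
in the norm of bounded variation.

For strongly mixing sequences, Johnson \cite{J} proved convergence in Fisher
information after adding a normal variable of fixed variance. He pointed out
that in this form the result also follows from weak convergence, and expressed
the hope that the perturbation could be removed. The later results without
perturbation that we know of rely on special structure. They concern Wiener
chaos (Nourdin and Nualart \cite{NN}; Herry, Malicet and Poly \cite{HMP}),
smooth statistics of independent variables (Dung \cite{Dung}), or conditionally
independent log-concave summands (Ye and Yao \cite{YY}). Here we assume no such
structure. Under one smoothness hypothesis, a finite Fisher information rate,
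we determine how far the perturbation can be reduced.

Throughout, $(X_i)_{i\in\Z}$ is strictly stationary with mean zero and finite
variance. Put $S_n=X_1+\dots+X_n$, $v_n=\var\,S_n$, $U_n=S_n/\sqrt n$ and
$$V_n^{(\tau)}=U_n+Z^{(\tau)},$$
where $Z^{(\tau)}$ is $N(0,\tau)$ and independent of the sequence, with
$Z^{(0)}=0$. The $N(0,\tau)$ density is $\phi_\tau$. We write $C_b^1$ for the
bounded functions with bounded continuous first derivatives.

\begin{definition}
Let $\Sigma_a^b=\sigma(X_i:a\le i\le b)$. The strong mixing and maximal
correlation coefficients are
\begin{align*}
\alpha(t)&=\sup\{|\pr(A\cap B)-\pr(A)\pr(B)|:A\in\Sigma_{-\infty}^0,\
B\in\Sigma_t^\infty\},\\
\kappa(t)&=\sup\{|{\rm Corr}(\xi,\eta)|:\xi\in L^2(\Sigma_{-\infty}^0),\
\eta\in L^2(\Sigma_t^\infty)\}.
\end{align*}
\end{definition}

The second coefficient is usually called $\rho(t)$, but we keep that letter for
score functions. By the classical Central Limit Theorem we mean the statement
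\begin{equation}\label{eq:clt}
v_n/n\to v\in[0,\infty)\quad\mbox{and}\quad U_n\to N(0,v)\mbox{ weakly}.
\end{equation}

\begin{lemma}[Ibragimov \cite{I62,I75}]\label{lem:ibr}
Each of the following implies (\ref{eq:clt}):
\begin{enumerate}
\item[(i)] $\ep|X_0|^{2+\delta}<\infty$ and
$\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$, for some $\delta>0$;
\item[(ii)] $X_0$ is bounded and $\sum_j\alpha(j)<\infty$;
\item[(iii)] $\sum_j\kappa(2^j)<\infty$.
\end{enumerate}
\end{lemma}

We work under one of two dependence conditions, the first of which covers both
(i) and (ii):
\begin{enumerate}
\item[(A)] $\sum_j\alpha(j)<\infty$, and (\ref{eq:clt}) holds;
\item[(B)] $\sum_j\kappa(2^j)<\infty$.
\end{enumerate}

\begin{definition}
Write $\partial F=\sum_i\partial F/\partial x_i$. The score of a random vector
$Y$ in $\R^n$ is the variable $R\in L^2(\sigma(Y))$, if there is one, such that
\begin{equation}\label{eq:score}
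\ep\,\partial F(Y)=-\ep\,RF(Y)\quad\mbox{for all }F\in C_b^1(\R^n).
\end{equation}
Put $J(Y)=\ep R^2$, and $J(Y)=\infty$ if there is no score. For real $Y$ put
$\fish(Y)=\var(Y)J(Y)-1$, taken to be infinite when $J(Y)$ is. The Fisher
information rate of the sequence is
$$\rate=\liminf_{n\to\infty}\frac{J(X_1,\dots,X_n)}{n}.$$
\end{definition}

Thus $J(Y)$ is the information about $\theta$ in $Y+(\theta,\dots,\theta)$; see
\cite{RLMB} for information rates of general parametric families. A real $Y$
has a score exactly when it has an absolutely continuous density $p$ with
$\int p'^2/p<\infty$, and then $R=\rho(Y)$ with $\rho=p'/p$. If
(\ref{eq:score}) holds for some square-integrable $R$ which is not a function
of $Y$, then $\ep[R\mid Y]$ is the score, and $J(Y)\le\ep R^2$.

Johnson's theorem \cite[Theorem 1.4]{J} says that under (i),
$\fish(V_n^{(\tau)})\to0$ for each fixed $\tau>0$. Our main result is the
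following.

\begin{theorem}\label{thm:main}
Suppose that $\rate<\infty$.
\begin{enumerate}
\item If (A) holds, and $\tau_n\ge0$ satisfies
\begin{equation}\label{eq:tau}
\frac1n\sum_{j\ge Ln}\alpha(j)=O(\tau_n)\quad\mbox{for some integer }L\ge1,
\end{equation}
then $\fish(V_n^{(\tau_n)})\to0$.
\item If (B) holds, then $\fish(U_n)\to0$.
\end{enumerate}
\end{theorem}

This contains Johnson's theorem. Indeed, let $X_i=Y_i+\xi_i$, where $(Y_i)$ is
stationary and the $\xi_i$ are IID and independent of $(Y_i)$. Taking for $R$
the sum of the scores of the $\xi_i$ gives $\rate\le J(\xi_0)$, and the
coefficients $\alpha(j)$ of $X$ are at most those of $Y$. His theorem for $Y$
is the case $\xi_i\sim N(0,\tau/2)$, $\tau_n=\tau/2$.

The hypothesis $\rate<\infty$ does not require an independent additive
component. For instance, moving medians of the $\xi_i$ also have
$\rate\le J(\xi_0)$, because shifting all the $\xi_i$ shifts all the medians.
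Part 2 applies to every $m$-dependent sequence with $\rate<\infty$. Applied to
block sums of an IID sequence, together with $J(S_{n+1})\le J(S_n)$, it gives
back the theorem of \cite{JB}.

Under strong mixing the perturbation cannot be dropped, however fast a positive
mixing rate is prescribed.

\begin{theorem}\label{thm:sharp}
Let $(a_j)$ be positive, non-increasing and summable, and let $\tau_n\ge0$
satisfy $\liminf_n\tau_n/a_{Ln}=0$ for every integer $L\ge1$. Then there is a
bounded stationary sequence with $\alpha(j)\le a_j$ for all $j\ge1$, with
$\rate<\infty$ and $J(X_1,\dots,X_n)<\infty$ for all $n$, such that
$$\limsup_{n\to\infty}\fish(V_n^{(\tau_n)})=\infty.$$
\end{theorem}

For regular mixing rates the two theorems give an exact threshold.

\begin{corollary}
Let $(a_j)$ be positive and non-increasing, with $j^{1+\eta}a_j$ eventually
non-increasing for some $\eta>0$, and let $\tau_n\ge0$. The following are
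equivalent:
\begin{enumerate}
\item $\fish(V_n^{(\tau_n)})\to0$ for every sequence which satisfies (A),
$\rate<\infty$ and $\alpha(j)\le a_j$;
\item $\liminf_n\tau_n/a_{Ln}>0$ for some integer $L\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The assumption gives $\sum_{j\ge m}a_j=O(ma_m)$, so the second statement
implies (\ref{eq:tau}). If the second statement fails, apply Theorem
\ref{thm:sharp} and Lemma \ref{lem:ibr}(ii).
\end{proof}

Under Johnson's hypothesis (i) we have $\alpha(j)=o(j^{-1-2/\delta})$, since
$\alpha$ is monotone. So when $\rate<\infty$ we may take
$$\tau_n=n^{-1-2/\delta}.$$
The noise added to the unnormalised sum $S_n$ then has variance
$n^{-2/\delta}$, in place of $n\tau$. No exponent $\gamma>1+2/\delta$ will do,
as Theorem \ref{thm:sharp} shows with $a_j=j^{-a}$ and $1+2/\delta<a<\gamma$.
For geometric mixing the corollary requires exactly that $\tau_n\ge e^{-Cn}$
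for some $C$ and all large $n$.

We can also say what remains true under (A) with no perturbation.

\begin{theorem}\label{thm:bv}
Suppose that $\rate<\infty$ and that (A) or (B) holds. Then $v>0$, for large
$n$ the variable $U_n$ has a density $p_n$ of bounded variation, and the total
variation of the function $p_n-\phi_v$ on $\R$ tends to zero. Moreover,
$\fish(U_n)\to0$ if and only if $U_n$ has a score $\rho_n(U_n)$ for all large
$n$ and
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_{n\to\infty}
\ep\,\rho_n(U_n)^2\,\ind(|\rho_n(U_n)|>K)=0.
\end{equation}
\end{theorem}

By Theorem \ref{thm:sharp} with $\tau_n=0$, the equivalence found in \cite{BCG}
therefore fails under strong mixing. If $R_n$ is the score of
$(X_1,\dots,X_n)$, then $\rho_n(U_n)=\ep[R_n\mid U_n]/\sqrt n$, so
(\ref{eq:ui}) holds whenever $R_n^2/n$ is uniformly integrable. The same
formula gives $J(U_n)\le J(X_1,\dots,X_n)/n$. One might hope that a bound on
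$J(U_n)$ alone would be enough, as it is for IID summands, but this is false.

\begin{theorem}\label{thm:onedep}
There is a stationary $1$-dependent sequence with all moments finite such that
$\sup_nJ(U_n)<\infty$ and (\ref{eq:ui}) holds, but $\fish(U_n)$ tends to a
positive limit.
\end{theorem}

We do not claim that $\rate<\infty$ is necessary for an individual sequence,
and we obtain no rate of convergence for $\fish$.

\section{Fisher information and approximate scores}\label{sec:fisher}

In this section and the next we assume that $\rate<\infty$ and that (A) or (B)
holds. Under (A) fix an integer $L\ge1$ and put
$r_n=n^{-1}\sum_{j\ge Ln}\alpha(j)$. Under (B) put $r_n=0$. In both cases
$nr_n\to0$.

Let $\loc$ be the set of $C_b^1$ functions on $\R^{\Z}$ which depend on
finitely many coordinates. Inside expectations and $L^2$ norms these are
evaluated at $(X_i)$. In place of the subadditive inequalities of \cite{J}, we
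use the following approximation of the score by a smooth statistic.

\begin{proposition}\label{prop:approx}
For each $\epsilon>0$ there are a constant $C$ and functions $T_n\in\loc$ with
the following properties.
\begin{enumerate}
\item $T_n$ depends only on the coordinates in $[-Cn,Cn]$,
$|\partial T_n|\le C\sqrt n$, and the variables $T_n^2$ are uniformly
integrable.
\item For all large $n$ and all $f\in C_b^1(\R)$,
\begin{equation}\label{eq:approx}
|\ep f'(U_n)-\ep f(U_n)T_n|\le
\epsilon\left(\|f(U_n)\|_2+\sqrt{r_n}\,\|f\|_\infty\right).
\end{equation}
\end{enumerate}
Further, there is a constant $C_1$ such that every $H\in\loc$ which depends on
$k$ consecutive coordinates satisfies
\begin{equation}\label{eq:crude}
|\ep\,\partial H|\le C_1\sqrt k\,\|H\|_\infty.
\end{equation}
\end{proposition}

The proof is given in Section \ref{sec:approx}. We need two more lemmas. The
first passes from derivatives of densities to Fisher information.

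\begin{lemma}\label{lem:cont}
Let $q_n$ be densities with finite Fisher information and score functions
$\rho_n$. Suppose that $q_n\to\phi_s$ and $q_n'\to\phi_s'$ in $L^1$, where
$s>0$. Then $\int\rho_n^2q_n\to1/s$ if and only if
$$\lim_{K\to\infty}\limsup_{n\to\infty}\int\rho_n^2\,\ind(|\rho_n|>K)\,q_n=0.$$
\end{lemma}
\begin{proof}
The function $(x,y)\mapsto\min(y^2/x,K^2x)$, taken to be zero at $x=0$, is
Lipschitz on $[0,\infty)\times\R$. Hence $\int\min(\rho_n^2,K^2)q_n$ converges
to the corresponding integral for $\phi_s$, which increases to $1/s$ as
$K\to\infty$. So $\int\rho_n^2q_n\to1/s$ if and only if
$\lim_K\limsup_n\int(\rho_n^2-K^2)_+q_n=0$. Finally,
$(r^2-K^2)_+\le r^2\ind(|r|>K)\le2(r^2-K^2/2)_+$.
\end{proof}

The second lemma shows that after a normal perturbation the score can be
truncated at height $\tau^{-1/2}$ at the cost of a constant factor. It rests on
the familiar bound $\rho'\ge-1/\tau$, the one-dimensional case of the Li--Yau
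inequality \cite{LY}.

\begin{lemma}\label{lem:tail}
Let $V=U+Z^{(\tau)}$, where $\tau>0$ and $U$ is independent of $Z^{(\tau)}$,
and let $\rho$ be the score function of $V$. For $\Lambda>0$,
$$\ep\,\rho(V)^2\,\ind(|\rho(V)|>2\Lambda)\le\frac2\tau\,\pr(|\rho(V)|>\Lambda).$$
\end{lemma}
\begin{proof}
The density $q$ of $V$ is smooth and positive, and $q'$ vanishes at
$\pm\infty$. The function $q(x)e^{x^2/2\tau}$ is the Laplace transform of a
positive measure, so it is log-convex, and $\rho'\ge-1/\tau$. Put
$h(r)=\sgn(r)(|r|-\Lambda)_+$. Almost everywhere,
$$(h(\rho)q)'=\ind(|\rho|>\Lambda)\rho'q+\rho h(\rho)q
\ge-\tau^{-1}\ind(|\rho|>\Lambda)q+\rho h(\rho)q.$$
Since $|h(\rho)q|\le|q'|$, integration over $\R$ gives
$\int\rho h(\rho)q\le\tau^{-1}\pr(|\rho(V)|>\Lambda)$. Now use
$rh(r)\ge\frac12r^2\ind(|r|>2\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bv}]
Fix $\epsilon>0$ and take $T_n$ from Proposition \ref{prop:approx}. Choose
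$\chi\in C_b^1(\R)$ with $\sup_n\ep|T_n-\chi(T_n)|\le\epsilon$. For
$f\in C_b^1(\R)$, the function $H=f(U_n)\chi(T_n)$ depends on $O(n)$
consecutive coordinates, and
$$\partial H=\sqrt n\,f'(U_n)\chi(T_n)+f(U_n)\chi'(T_n)\,\partial T_n.$$
By (\ref{eq:crude}) and the bound on $\partial T_n$, there is a constant
$C_\epsilon$, independent of $n$ and $f$, such that
\begin{equation}\label{eq:nu}
|\ep f'(U_n)\chi(T_n)|\le C_\epsilon\|f\|_\infty.
\end{equation}

Let $\mu_n$ be the law of $U_n$, and let $\nu_n$ be the signed measure
$\nu_n(B)=\ep\,\chi(T_n)\ind(U_n\in B)$. We write $\|\cdot\|$ for the total
variation norm of a measure, and take derivatives in the sense of
distributions. By (\ref{eq:nu}) and (\ref{eq:approx}), for large $n$,
$$\|\nu_n'\|\le C_\epsilon,\qquad\|\mu_n'+\nu_n\|\le3\epsilon.$$
In particular $\|\mu_n'\|$ is bounded for large $n$, and $\mu_n$ has a density
$p_n$ of bounded variation, which we take to be right-continuous. Since
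$\|\nu_n-\nu_n*\phi_s\|\le\sqrt s\,\|\nu_n'\|$, we also have
\begin{equation}\label{eq:equi}
\|\mu_n'-\mu_n'*\phi_s\|\le6\epsilon+C_\epsilon\sqrt s\qquad(s>0).
\end{equation}

By (\ref{eq:clt}) and Scheff\'e's lemma, $\mu_n*\phi_{s/2}\to\phi_{v+s/2}$ in
$L^1$. Convolving with $\phi_{s/2}'$ shows that $\mu_n'*\phi_s\to\phi_{v+s}'$
in $L^1$. Therefore $\|\phi_{v+s}'\|_1\le\limsup_n\|\mu_n'\|<\infty$ for all
$s>0$, which forces $v>0$. By (\ref{eq:equi}),
$$\limsup_n\|\mu_n'-\phi_v'\|\le6\epsilon+C_\epsilon\sqrt s
+\|\phi_{v+s}'-\phi_v'\|_1.$$
Letting $s\to0$ and then $\epsilon\to0$ gives $\|\mu_n'-\phi_v'\|\to0$, which
is the stated convergence in variation. It follows that $p_n\to\phi_v$
uniformly, and hence in $L^1$. The last assertion is now Lemma \ref{lem:cont},
since $\var\,U_n\to v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (B) put $\tau_n=0$. In both cases there is then a constant $c$ with
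$r_n\le c\tau_n$ for large $n$. Write $V_n=V_n^{(\tau_n)}$. It is enough to
argue along a subsequence on which $\tau_n\to\tau\in[0,\infty]$. If
$\tau=\infty$, then $J(V_n)\le1/\tau_n$ gives
$0\le\fish(V_n)\le v_n/(n\tau_n)\to0$. So let $\tau<\infty$.

Fix $\epsilon>0$. Apply (\ref{eq:approx}) to $x\mapsto\ep f(x+Z^{(\tau_n)})$
and use Jensen's inequality. For large $n$ this gives
$$|\ep f'(V_n)-\ep f(V_n)T_n|\le
\epsilon\left(\|f(V_n)\|_2+\sqrt{r_n}\,\|f\|_\infty\right).$$
If $\tau_n>0$, then $V_n$ has a score. If $\tau_n=0$, then $r_n=0$, so
$f(V_n)\mapsto\ep f'(V_n)$ is bounded in the $L^2$ norm, and $V_n$ has a score
by the Riesz representation theorem. Call the score $W_n$. By mollification,
for every bounded Borel function $f$,
\begin{equation}\label{eq:borel}
|\ep f(V_n)(W_n+T_n)|\le
\epsilon\left(\|f(V_n)\|_2+\sqrt{r_n}\,\|f\|_\infty\right).
\end{equation}

By Theorem \ref{thm:bv}, the density $q_n$ of $V_n$ satisfies
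$q_n\to\phi_{v+\tau}$ and $q_n'\to\phi_{v+\tau}'$ in $L^1$. In particular
$\ep|W_n|=\|q_n'\|_1$ is bounded. Markov's inequality and the uniform
integrability of $T_n^2$ then show that
$$\omega(K):=\limsup_n\|T_n\ind(|W_n|>K)\|_2\to0\qquad(K\to\infty).$$

For $\Lambda\ge K$, choose $f$ so that
$f(V_n)=\sgn(W_n)\min(|W_n|,\Lambda)\ind(|W_n|>K)$ and
$\|f\|_\infty\le\Lambda$. Put $Q=\ep f(V_n)^2$ and
$d_n=\|T_n\ind(|W_n|>K)\|_2+\epsilon$. By (\ref{eq:borel}) and Cauchy--Schwarz,
$$Q\le\ep f(V_n)W_n\le d_n\sqrt Q+\epsilon\Lambda\sqrt{r_n},
\quad\mbox{so}\quad Q\le d_n^2+2\epsilon\Lambda\sqrt{r_n}.$$
If $\tau_n=0$, let $\Lambda\to\infty$ to obtain
$\ep W_n^2\ind(|W_n|>K)\le d_n^2$. If $\tau_n>0$, take
$\Lambda=\max(K,\tau_n^{-1/2})$, so that
$\Lambda\sqrt{r_n}\le K\sqrt{r_n}+\sqrt c$. We split at $|W_n|=2\Lambda$ and
use Lemma \ref{lem:tail}:
$$\ep W_n^2\ind(|W_n|>K)\le4Q+2\Lambda^2\pr(|W_n|>\Lambda)\le6Q.$$
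The two cases together give
$$\limsup_n\ep W_n^2\ind(|W_n|>K)\le6(\omega(K)+\epsilon)^2+12\epsilon\sqrt c.$$
Let $K\to\infty$ and then $\epsilon\to0$. Lemma \ref{lem:cont} shows that
$J(V_n)\to1/(v+\tau)$, while $\var\,V_n\to v+\tau$.
\end{proof}

\section{Proof of the score approximation}\label{sec:approx}

For $F\in\loc$ let $F_j$ be the translate $F_j((x_i))=F((x_{i+j}))$. For
$F,G\in\loc$ define
$$c_N(F,G)=\frac1N\cov\Big(\sum_{i=1}^NF_i,\sum_{j=1}^NG_j\Big),\qquad
[F,G]=\lim_{N\to\infty}c_N(F,G),$$
and $[F]=[F,F]^{1/2}$. The centred translates of any element of $\loc$ satisfy
condition (ii) or (iii) of Lemma \ref{lem:ibr}. So the limit exists, by
polarisation, and it is a positive semi-definite bilinear form.

The idea is that the Cram\'er--Rao inequality makes $F\mapsto\ep\,\partial F$
continuous for this form. One fixed $G\in\loc$ then represents the functional
approximately for all $F$, however many coordinates $F$ involves. Approximation
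by local functions in a limiting variance norm is familiar from Varadhan's
non-gradient method; see \cite[Chapter 7]{KL}.

\begin{lemma}\label{lem:riesz}
For all $F\in\loc$ we have $|\ep\,\partial F|\le\sqrt{\rate}\,[F]$. For each
$\epsilon>0$ there is $G\in\loc$ with $\ep G=0$ such that
$$|\ep\,\partial F-[F,G]|\le\epsilon[F]\quad\mbox{for all }F\in\loc.$$
\end{lemma}
\begin{proof}
By stationarity we may assume that $F$ depends on the coordinates $1,\dots,m$.
If $(X_1,\dots,X_N)$ has a score $R_N$, then $\ep R_N=0$, and (\ref{eq:score})
gives
$$(N-m+1)\,\ep\,\partial F=-\cov\Big(R_N,\sum_{i=0}^{N-m}F_i\Big).$$
Apply Cauchy--Schwarz, divide by $N$, and let $N\to\infty$ along a sequence
which realises $\rate$. This proves the first claim. The functional therefore
extends to the Hilbert space completion of $\loc/\{F:[F]=0\}$, where it is
represented by some element. Choose $G\in\loc$ within $\epsilon$ of that
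element, and subtract its mean, which does not change $[F,G]$.
\end{proof}

This is the only place where $\rate<\infty$ is used. The mixing conditions
enter through the next two lemmas. Under (A) we use the inequality
$|\cov(\xi,\eta)|\le4\|\xi\|_\infty\|\eta\|_\infty\alpha(t)$, valid when $\xi$
and $\eta$ are measurable with respect to $\Sigma_{-\infty}^0$ and
$\Sigma_t^\infty$ \cite[Lemma 1.2]{I62}. Under (B) we use a standard doubling
argument, as in \cite{I75,P}.

\begin{lemma}\label{lem:var}
There is a constant $C_0$ such that, for all $n$ and all $F\in\loc$ depending
on $n$ consecutive coordinates,
\begin{equation}\label{eq:norm}
[F]\le C_0\sqrt n\left(\|F\|_2+\sqrt{r_n}\,\|F\|_\infty\right).
\end{equation}
Under (B) we also have, for $N\ge n$,
\begin{equation}\label{eq:finite}
\Big\|\sum_{i=1}^N(F_i-\ep F)\Big\|_2\le C_0\sqrt{nN}\,\|F\|_2.
\end{equation}
\end{lemma}
\begin{proof}
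Under (A), $[F]^2=\sum_{j\in\Z}\cov(F,F_j)$. Use Cauchy--Schwarz for
$|j|<(L+1)n$ and the covariance inequality for the other terms. This gives
$$[F]^2\le2(L+1)n\|F\|_2^2+8nr_n\|F\|_\infty^2.$$

Under (B), the sequence $Y_i=F_{in}-\ep F$ has maximal correlation coefficients
at most $\kappa((t-1)n+1)\le\kappa(t)$. Put $s(k)=\|Y_1+\dots+Y_k\|_2$. Moving
the second half of a sum of $2k$ terms to the right by $t=\lceil k^{1/3}\rceil$
places changes at most $2t$ terms. Hence
$$s(2k)\le\sqrt{2(1+\kappa(t))}\;s(k)+2t\,s(1).$$
Since $\sum_i\kappa(\lceil2^{i/3}\rceil)<\infty$, iteration gives
$s(k)\le C\sqrt k\,s(1)$ when $k$ is a power of two, with $C$ depending only on
$\kappa$. Binary expansion extends this to all $k$, with a larger $C$. Now
split the sum in (\ref{eq:finite}) into $n$ residue classes, each with at most
$2N/n$ terms. This proves (\ref{eq:finite}), and (\ref{eq:norm}) follows on
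letting $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $G\in\loc$ with $\ep G=0$, and $\epsilon>0$. There are $T_n\in\loc$ with
property 1 of Proposition \ref{prop:approx} such that, for all large $n$ and
all $F\in\loc$ depending on the coordinates $1,\dots,n$,
$$\big|[F,G]-\sqrt n\,\ep FT_n\big|\le
\epsilon\sqrt n\left(\|F\|_2+\sqrt{r_n}\,\|F\|_\infty\right).$$
\end{lemma}
\begin{proof}
Let $G$ depend on the coordinates in $[-m,m]$, and take $n\ge m$. By Lemma
\ref{lem:ibr}, the variables $k^{-1/2}(G_1+\dots+G_k)$ converge weakly, and
their second moments converge to that of the limit. So their squares are
uniformly integrable.

Under (A), put
$$T_n=n^{-1/2}\sum_{|j|\le(L+2)n}G_j.$$
Property 1 follows at once. We have $[F,G]=\sum_{j\in\Z}\cov(F,G_j)$, and for
$|j|>(L+2)n$ the coordinates of $G_j$ are at distance more than $Ln$ from
those of $F$. Hence
$$\big|[F,G]-\sqrt n\,\ep FT_n\big|\le8\|G\|_\infty\|F\|_\infty\,nr_n.$$
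This is enough, because $8\|G\|_\infty\sqrt{nr_n}\le\epsilon$ for large $n$.

Under (B), let $N\ge n$. Let $A_1,A_2$ be the sums of the $F_i$ over
$1\le i\le N$ and over $N<i\le2N$, and define $B_1,B_2$ from $G$ in the same
way. Then
$$c_{2N}(F,G)-c_N(F,G)=\frac{\cov(A_1,B_2)+\cov(A_2,B_1)}{2N}.$$
Put $k=n+m+\lceil\sqrt N\,\rceil$. Remove the first $k$ terms of $B_2$ and the
last $k$ terms of $B_1$, or all the terms if $k\ge N$. The parts removed have
$L^2$ norm $O(\sqrt k)$. The parts remaining have norm $O(\sqrt N)$, and their
coordinates are at distance at least $\sqrt N$ from those of $A_1$ and $A_2$
respectively. By (\ref{eq:finite}),
$$|c_{2N}(F,G)-c_N(F,G)|\le C_G\sqrt n\,\|F\|_2
\left(\sqrt{n/N}+N^{-1/4}+\kappa(\lceil\sqrt N\,\rceil)\right),$$
where $C_G$ does not depend on $n$, $N$ or $F$. Sum this over $N=2^iMn$,
$i\ge0$. By (B), the sum of the terms in brackets tends to zero as
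$M\to\infty$, uniformly in $n$. So we can fix an integer $M$ such that
$$|[F,G]-c_{Mn}(F,G)|\le\epsilon\sqrt n\,\|F\|_2.$$
By stationarity, $c_{Mn}(F,G)=\sqrt n\,\ep FT_n$, where
$$T_n=\frac1{Mn}\sum_{i=1}^{Mn}\Big(n^{-1/2}\sum_{j=1}^{Mn}G_{j-i}\Big).$$
This is an average of variables distributed as $n^{-1/2}(G_1+\dots+G_{Mn})$, so
the $T_n^2$ are uniformly integrable by convexity. The rest of property 1 can
be read off from the formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Inequality (\ref{eq:crude}) follows from Lemma \ref{lem:riesz} and
(\ref{eq:norm}), since $r_k$ is bounded. Next take $G$ from Lemma
\ref{lem:riesz}, and then $T_n$ from Lemma \ref{lem:local}. For $F=f(U_n)$ we
have $\partial F=\sqrt nf'(U_n)$. These two lemmas and (\ref{eq:norm}) give
(\ref{eq:approx}) with $(C_0+1)\epsilon$ in place of $\epsilon$. As $C_0$ does
not depend on $\epsilon$, the proof is complete.
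\end{proof}

\section{Sharpness of the conditions}

In the first example the sequence has rare long stretches on which sums of a
certain length are almost constant. Rare long stretches are a standard device
in counterexamples to limit theorems for mixing sequences; see for instance
\cite{EV}. The extra task here is to keep $\rate$ finite. We do so by letting
one random offset serve for many windows at once.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We construct an uncentred sequence. Subtracting its mean changes none of the
quantities in the statement.

\emph{Construction.} Given integers $n_k$, $k\ge1$, put
\begin{gather*}
b_k=2^{-k-4},\qquad c_k=3-2^{-k},\qquad N_k=2^kn_k,\\
\lambda_k=2^{-k}a_{N_k}/3,\qquad w_k=\sqrt{\lambda_k/k},\qquad
s_k=w_k/\sqrt{n_k},
\end{gather*}
and $N_0=\lambda_0=1$. By the hypothesis with $L=2^k$, and since $a_j\to0$, we
can choose the $n_k$ in turn so that
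$$\tau_{n_k}\le w_k^2,\qquad n_k>\max(N_{k-1},b_k^{-2}),\qquad
\lambda_k\le2^{-k}\min(\lambda_{k-1},\,b_k^2N_{k-1}^{-3}).$$
Then $s_k\le b_k$ and $\sum_{l>k}\lambda_l\le2^{-k}\lambda_k$.

For each $k$, declare each interval of $N_k$ consecutive integers to be
\emph{active at level $k$} with probability $\lambda_k/N_k$. Give each such
interval its own variables $\zeta$ and $\eta_r$, $r\in\Z/n_k\Z$, and give each
site $j$ a variable $\xi_j$. All these choices and variables are independent.
The variables have the density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher
information $J_0$ is finite.

Since $\sum\lambda_k<\infty$, almost surely each site lies in finitely many
active intervals. If $j$ lies in none, put $X_j=\xi_j$. Otherwise take the
rightmost of those of highest level, say level $k$, and use its variables to
define
$$X_j=c_k+s_k\zeta+b_k(\eta_j-\eta_{j-1}),$$
with indices read modulo $n_k$. The sequence is stationary and $|X_j|\le3$. The
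expected number of active intervals of level $k$ which meet $[1,N]$ is at most
$2\lambda_k\max(1,N/N_k)$.

\emph{Mixing.} The probability that some active interval contains both $0$ and
$t$ is at most $\sum_{N_k>t}\lambda_k\le a_t/3$. Ignoring all such intervals
changes the sequence only on this event, and makes $(X_j)_{j\le0}$ independent
of $(X_j)_{j\ge t}$. Hence $\alpha(t)\le a_t$.

\emph{Information rate.} Fix $N$ and condition on the set of active intervals.
The following changes add $\theta$ to each of $X_1,\dots,X_N$. Add $\theta$ to
$\xi_1,\dots,\xi_N$. For each active interval of level $l$ which meets $[1,N]$,
add $\theta/s_l$ to its $\zeta$ if $n_l\le N$, and add $j\theta/b_l$ to its
$\eta_j$, $0\le j\le N$, if $n_l>N$. In the latter case these indices are
distinct modulo $n_l$.

Integration by parts in these variables gives (\ref{eq:score}), with $R$ the
corresponding linear combination of their scores. These scores are independent
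and centred, and $\lambda_l/s_l^2=ln_l$. Therefore
$$\frac{J(X_1,\dots,X_N)}{J_0}\le N+\sum_{l:\,n_l\le N}2ln_l\max(1,N/N_l)
+\sum_{l:\,n_l>N}\frac{2\lambda_lN^3}{b_l^2}.$$
This is finite for every $N$. For $N=N_k$ it is at most
$N+2N\sum_ll2^{-l}+2=5N+2$. So $\rate\le5J_0$, and Theorem \ref{thm:bv} shows
that $v>0$.

\emph{Growth of the Fisher information.} Let $k\to\infty$, and drop the index
$k$ from $n,N,b,c,\lambda,w,s$. Put $x=c\sqrt n$ and $V=V_n^{(\tau_n)}$.
Consider the active intervals of level at least $k$ which meet $[1,n]$. Let
$E_0$ be the event that there are none, and $E_1$ the event that there is
exactly one and it has level $k$. Let $E_2\subset E_1$ be the event that this
interval also contains $[1,n]$. Then
$$\pr(E_1)\le2\lambda,\qquad
\pr\big((E_0\cup E_1)^c\big)\le(2\lambda)^2+2\sum_{l>k}\lambda_l=o(\lambda),$$
and $\pr(E_2)=(1-o(1))(N-n+1)\lambda/N=(1-o(1))\lambda$.

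A site covered by no active interval of level at least $k$ has $X_j\le c-10b$,
because $c_l+3b_l\le c_k-10b_k$ for $l<k$. This has three consequences.
\begin{itemize}
\item On $E_0$ we have $U_n\le x-10b\sqrt n\le x-1$.
\item On $E_2$ the terms in $\eta$ cancel over a full period, so
$|U_n-x|\le s\sqrt n=w$.
\item On $E_1\setminus E_2$ the terms in $\eta$ from the level $k$ interval
telescope to at most $2b$, and at least one site has $X_j\le c-10b$. So again
$U_n\le x+w$.
\end{itemize}
Since $\tau_n\le w^2=\lambda/k$, the symmetry of $Z^{(\tau_n)}$ and Chebyshev's
inequality give
\begin{align*}
\pr(V\ge x-w)&\ge(1/2-o(1))\lambda,\\
\pr(V\ge x+11w)&\le\tau_n+2\lambda/100+o(\lambda)=(1/50+o(1))\lambda.
\end{align*}
The density $q$ of $V$ satisfies
$q(y)=-\int_y^\infty q'\le(J(V)\pr(V\ge y))^{1/2}$, by Cauchy--Schwarz. So
$y\mapsto\pr(V\ge y)^{1/2}$ is Lipschitz with constant $\frac12J(V)^{1/2}$.
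Hence
$$J(V)^{1/2}\ge\frac{(2^{-1/2}-50^{-1/2}-o(1))\sqrt\lambda}{6w}.$$
This tends to infinity, because $\sqrt\lambda/w=\sqrt k$. Since $v>0$, so does
$\fish(V)$.
\end{proof}

The second example multiplies an IID density by small rapid oscillations, in
the manner of a Riesz product. As in the algebraic construction of
$1$-dependent processes in \cite{AGKV}, we write down finite-dimensional laws
which factorise when one coordinate is integrated out.

\begin{proof}[Proof of Theorem \ref{thm:onedep}]
Let $\psi$ be a real even Schwartz function with $\int\psi^2=1$ whose Fourier
transform is supported in $[-1/2,1/2]$. The density $g=\psi^2$ has mean zero,
variance $v>0$, all moments finite, and finite Fisher information. Its
characteristic function $\hat g$ vanishes outside $[-1,1]$.

Put $\theta_k=16^k$ and $\epsilon_k=1/(\theta_k\sqrt k)$. For an interval $I$
of $k\ge1$ integers, put $w_I(x)=2\epsilon_k\cos(\theta_k\sum_{i\in I}x_i)$.
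Define
$$H_n(x_1,\dots,x_n)=\sum_{\mathcal I}\prod_{I\in\mathcal I}w_I(x),$$
where $\mathcal I$ runs over all families of disjoint subintervals of $[1,n]$,
including the empty family. Then $H_0=1$ and
$$H_n=H_{n-1}+\sum_{k=1}^nw_{[n-k+1,n]}H_{n-k}.$$
If $0<H_{j-1}\le2H_j$ for all $j<n$, the last sum has modulus at most
$H_{n-1}\sum_k2^k\epsilon_k\le H_{n-1}/7$. By induction, $H_n>0$ for all $n$.

Let $P_n=H_n\prod_{i=1}^ng(x_i)$. Since $\hat g(\pm\theta_k)=0$, integration in
$x_j$ removes every family which covers $j$. So
$$\int P_n\,dx_j=P_{j-1}(x_1,\dots,x_{j-1})\,P_{n-j}(x_{j+1},\dots,x_n).$$
The cases $j=1$ and $j=n$ show that the $P_n$ are the joint densities of a
stationary sequence, and the general case shows that it is $1$-dependent. All
moments are finite, because $P_1\le2g$.

Expand the cosines into exponentials. Then $\ep e^{itS_n}$ is a linear
combination of products $\prod_{j=1}^n\hat g(t+\omega_j)$. Here $\omega_j=0$ if
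$j$ is uncovered, and $\omega_j=\pm\theta_k$ if $j$ lies in an interval of
length $k$. Distinct values of $\omega_j$ differ by more than $2$, so the
product vanishes unless all the $\omega_j$ are equal. Only the empty family,
and the tilings of $[1,n]$ with a common length and sign, remain. Hence $U_n$
has density $g_nm_n$, where $g_n$ is the density of the normalised sum of $n$
IID variables with density $g$, and
$$m_n(u)=1+2\sum_{k\mid n}\epsilon_k^{n/k}\cos(\theta_k\sqrt n\,u).$$
The Fourier transforms of $g_nm_n$ and $g_n$ agree near zero, so $U_n$ has mean
zero and variance $v$. A proper divisor of $n$ is at most $n/2$, so
$$|m_n(u)-1|\le2n16^{-n},\qquad
|m_n'(u)+2\sin(\theta_n\sqrt n\,u)|\le2n^{3/2}4^{-n}.$$
The score function of $U_n$ is therefore
$$\rho_n(u)=g_n'(u)/g_n(u)-2\sin(\theta_n\sqrt n\,u)+o(1),$$
where the error is bounded and tends to zero uniformly in $u$.

By Theorems \ref{thm:main} and \ref{thm:bv} in the IID case,
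$\int g_n'^2/g_n\to1/v$ and the scores $g_n'/g_n$ satisfy (\ref{eq:ui}). Since
$m_n\le2$, it follows that $\sup_nJ(U_n)<\infty$ and that $\rho_n$ satisfies
(\ref{eq:ui}). Finally, $\hat g_n$ vanishes outside $[-\sqrt n,\sqrt n]$, so
$$\int g_n'(u)\sin(\theta_n\sqrt n\,u)\,du=0,\qquad
\int g_n(u)\sin^2(\theta_n\sqrt n\,u)\,du=\frac12.$$
Thus $J(U_n)\to1/v+2$, and $\fish(U_n)\to2v>0$.
\end{proof}

\end{document}
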